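# The competitive ratio of the online multi-level bottleneck assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online multi-level bottleneck assignment problem, $n$ duties are extended level by level along perfect matchings, and the weight of the heaviest duty is to be minimized. Dokka, Kouvela and Spieksma (2012) introduced the problem and showed that the sequential bottleneck heuristic has an unbounded ratio. We ask what the best online algorithm achieves. The deterministic competitive ratio is exactly $n$. Our main result is that the randomized ratio, against an oblivious adversary, is $\Theta(\sqrt{n\log n})$, and that a polynomial-time algorithm attains it. More generally, if at most $s$ edge sets are incomplete and $k=\min\{n,s+1\}$, this randomized ratio is $\Theta(\min\{k,\sqrt{k\log n}\})$.

*Keywords:* Bottleneck problem; Multidimensional assignment; Online algorithm; Randomization; Competitive analysis

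## 1. Introduction

An instance of the multi-level bottleneck assignment problem (MBA) consists of disjoint *levels* $V_1,\dots,V_m$ of $n\ge2$ nodes each, a nonnegative integer weight $w(v)$ for every node, and edge sets $E_i\subseteq V_i\times V_{i+1}$ for $1\le i<m$. We assume that every $E_i$ contains a perfect matching, and we call $E_i$ *complete* if it equals $V_i\times V_{i+1}$. A solution selects one perfect matching from each edge set. This splits the nodes into $n$ paths, called *duties*. The *load* of a duty is its total weight, the cost of a solution is its largest load, and OPT is the minimum cost. Carraresi and Gallo [5] proposed the problem for rostering bus drivers: levels are days, nodes are shifts, and edges say which shifts may follow one another.

Dokka, Kouvela and Spieksma [7] defined the online version, *online-MBA*. At the start only $V_1$ and its weights are known. In *step* $i$ the algorithm is shown $E_i$ and the weights of $V_{i+1}$, and it must commit to a perfect matching in $E_i$. It is not told $m$. An algorithm is *$\alpha$-competitive* on a class of instances if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on each of them. The instance is fixed before any coin is tossed; that is, the adversary is oblivious throughout this paper.

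The sequential bottleneck heuristic (SB) minimizes the current largest load in every step. It is shown in [7] that SB can have cost $n$ when $\mathrm{OPT}=1$. No solution is ever worse than this, because the total weight is at most $n\cdot\mathrm{OPT}$. This suggests the following question.

**Question.** Can any online algorithm do substantially better than an arbitrary solution? If so, what is the best ratio, and how does it depend on the completeness of the edge sets?

*Related work*

When all edge sets are complete, a sequential rule of Hsu [8] has ratio $2-\frac1n$, and this rule works online. For arbitrary edge sets, earlier work concentrates on the offline problem. The best polynomial-time ratio for $m=3$ is $2$ unless $P=NP$ [7]. Dokka and Goerigk [6] rule out ratios below $\lfloor m/3\rfloor+1$ under the same assumption, and they test greedy heuristics with lookahead. Bhaskar et al. [4] transfer this hardness to min-max disjoint paths, and give a logarithmic approximation on series-parallel graphs. For online-MBA with arbitrary edge sets, we know of no result besides the example for SB.

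Two classical online problems offer a comparison. When each job can go only to a specified subset of $n$ machines, the competitive ratio is $\Theta(\log n)$ [3]. When jobs may also depart at unknown times, even randomized algorithms have ratio $\Omega(\sqrt n)$ [2]. In online-MBA no weight ever departs. The difficulty is that the nodes a duty can reach depend on where it was sent earlier.

We use several known ideas. Replacing the largest load by a sum of high powers of the loads is standard in online scheduling [1]. Sums of the $j$ largest entries of a vector are the basic tool of majorization, and they also serve as invariants in cup games [9]. Negative correlation between randomly exchanged particles is classical [10, Chapter VIII], and Sauerwald and Sun [11] use it for load balancing along matchings. We prove the version that we need in Lemma 7.

*Our results*

Let $\mathcal I(n,s)$ be the class of instances with $n$ duties, any number of levels, and at most $s$ incomplete edge sets. We allow $s=\infty$, and we always write $k=\min\{n,s+1\}$.

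- The best deterministic ratio on $\mathcal I(n,s)$ lies between $k$ and $k+1$. For arbitrary edge sets it equals $n$ (see Section 2).
- There is a randomized polynomial-time $O(\sqrt{n\log n})$-competitive algorithm for arbitrary edge sets and any number of levels (see Section 3).
- Every randomized algorithm, whatever its running time, has ratio $\Omega(\sqrt{n\log n})$. This holds even if all weights are $0$ or $1$ and every node has at most two successors (see Section 4).
- The best randomized ratio on $\mathcal I(n,s)$ is $\Theta(\min\{k,\sqrt{k\log n}\})$, with absolute constants. A single algorithm attains it without knowing $s$ (see Section 5).

Table 1 collects these bounds.

| Edge sets | Deterministic | Randomized (oblivious adversary) |
|---|---|---|
| At most $s$ incomplete | between $k$ and $k+1$ | $\Theta(\min\{k,\sqrt{k\log n}\})$ |
| Arbitrary | $n$ | $\Theta(\sqrt{n\log n})$ |

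**Table 1.** Best competitive ratios for online-MBA, where $k=\min\{n,s+1\}$.

## 2. Deterministic algorithms for online-MBA

The example for SB in [7] can be adapted to defeat any deterministic algorithm. Let $V_1$ have one node of weight $1$ and $n-1$ nodes of weight $0$. Call the duty through the node of weight $1$ *marked*. Now repeat the following two steps $k-1$ times.

1. Present a complete edge set and a level of zero weights.
2. Present an edge set consisting of a single perfect matching. Give weight $1$ to the node that the marked duty is forced to enter, and weight $0$ to the others.

The marked duty ends with load $k$, and only $k-1\le s$ edge sets are incomplete. Since $k\le n$, an offline solution can use the complete edge sets to send a different duty to each node of weight $1$. Hence $\mathrm{OPT}=1$.

For an upper bound we apply Hsu's rule to some of the levels. Call $V_1$ *free*, and call $V_{i+1}$ free if $E_i$ is complete. The *free load* of a duty is the weight it has collected in free levels. When $E_i$ is complete, the *sorting rule* gives the $j$-th heaviest node of $V_{i+1}$ to the duty with the $j$-th smallest free load. Otherwise it takes any perfect matching.

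By induction, two free loads never differ by more than the largest weight, which is at most OPT. The smallest free load is at most the average load, which is also at most OPT. Each of the at most $s$ other levels adds at most OPT to a duty. So the cost is at most $(s+2)\mathrm{OPT}$. Together with the trivial bound $n\cdot\mathrm{OPT}$, this gives the following.

**Fact 1.** *The best deterministic competitive ratio on $\mathcal I(n,s)$ is at least $k$ and at most $\min\{n,s+2\}$. In particular, it equals $n$ when $s\ge n-1$.*

Random tie-breaking does not rescue SB. In each complete step of the example with $k=n$, give weight $\epsilon<1/n$ to all nodes but one. SB must then send the marked duty to the remaining node, so the instance can be fixed in advance. The cost of SB is $n$, while $\mathrm{OPT}\le1+n\epsilon$. (For rational $\epsilon$ the weights can be scaled to integers.)

## 3. An $O(\sqrt{n\log n})$-competitive algorithm

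We call our algorithm FM (Farthest Matching). It gives each node a score, which measures how heavily loaded the duty at that node is likely to be. Given an incomplete edge set, FM takes any perfect matching, computes the perfect matching that transports the scores most differently, and tosses a coin between the two.

The idea is as follows. The adversary can put weight only on nodes whose duty in an optimal solution still has room. To do harm, it must move such duties to nodes of high score. But whenever an edge set allows much movement of this kind, FM's two matchings are far apart, and the coin toss evens out the scores by a proportional amount.

### 3.1. The description of FM

Let $p=\lceil\log_2n\rceil$, and write $x^+=\max\{x,0\}$. For a node $v$, let $L(v)$ be the random load of FM's duty through $v$, counted up to and including $v$. Define

$$h(v)=\mathbb E[L(v)^p],\qquad a(v)=h(v)^2,\qquad b(v)=\big(\mathbb E[(L(v)-w(v))^p]\big)^2 .$$

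Thus $b(v)$ and $a(v)$ are the scores of $v$ before and after its weight is added. We have $b(v)\le a(v)$, and $b=0$ on $V_1$. The expectations are taken over all earlier coin tosses, so the scores depend on the instance but not on the outcomes of the tosses.

The total score added up to level $i$ is

$$A_i=\sum_{v\in V_1\cup\dots\cup V_i}\big(a(v)-b(v)\big),\qquad A_0=0 .$$

Step $i$ is *early* if fewer than $n$ of the sets $E_1,\dots,E_i$ are incomplete, and *late* otherwise. Put $q_i=n$ in an early step and $q_i=\lceil\sqrt{n/p}\,\rceil$ in a late step. Define

$$\theta_i=\frac{A_i}{q_i},\qquad z(u)=(a(u)-\theta_i)^+\quad(u\in V_i).$$

The thresholds $\theta_i$ are nondecreasing, and $\theta_i\ge A_i/n$. We write a perfect matching in $E_i$ as the bijection $V_{i+1}\to V_i$ that maps each node to its predecessor.

**Algorithm 1** Step $i$ of FM

1. If $E_i$ is complete, use a uniformly random perfect matching, and set $D_i=0$.
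2. Otherwise:
   - find any perfect matching $\sigma$ in $E_i$;
   - find a perfect matching $\tau$ in $E_i$ that maximizes $\sum_{v\in V_{i+1}}|z(\sigma(v))-z(\tau(v))|$, and call the maximum $D_i$;
   - use $\sigma$ or $\tau$, each with probability $\frac12$.

The matchings $\sigma$ and $\tau$ are computed deterministically, and each step uses fresh randomness. So the matching $\mu$ used in step $i$ is independent of the loads on $V_i$. For $v\in V_{i+1}$ and $1\le r\le p$ this gives

$$\mathbb E[(L(v)-w(v))^r]=\sum_{u\in V_i}\Pr[\mu(v)=u]\;\mathbb E[L(u)^r].\tag{3.1}$$

Using (3.1) and the binomial theorem, FM maintains the first $p$ moments of every $L(v)$ exactly. On level $i$ these are rationals whose denominators divide $(2n)^{i-1}$, so they have polynomial size. Finding $\tau$ is a linear assignment problem. Hence FM runs in polynomial time. It needs no knowledge of $m$, $s$ or OPT.

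### 3.2. The analysis of FM

**Theorem 2.** *On every instance in $\mathcal I(n,s)$, the expected cost of FM is at most $120(\sqrt{kp}+p)\,\mathrm{OPT}$. The cost exceeds twice this bound with probability at most $1/n$. In particular, FM is $O(\sqrt{n\log n})$-competitive for arbitrary edge sets.*

The case $\mathrm{OPT}=0$ is trivial. Scaling the weights multiplies all scores and thresholds by a common factor, so we may assume that $\mathrm{OPT}=1$. If $W_i$ denotes the total weight of $V_i$, then $\sum_iW_i\le n$.

Let $K=\lceil\sqrt{k/p}\,\rceil$, so that $1\le K\le k$. Let $F$ be the set of early steps whose edge set is incomplete. Then $|F|\le\min\{s,n-1\}<k$. A late step can occur only if $k=n$, and in such a step $q_i=K$.

For $x\in\mathbb R_+^n$, let $S_j(x)$ be the sum of the $j$ largest entries of $x$. This function is convex and nondecreasing, and it is invariant under rearrangement. Let $a_i$ and $b_i$ be the two score vectors on $V_i$. By (3.1) and the convexity of the square, $b_{i+1}$ is entrywise at most an average of rearrangements of $a_i$. Therefore

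$$S_j(b_{i+1})\le S_j(a_i)\quad(1\le j\le n),\qquad S_n(a_i)\le A_i,\tag{3.2}$$

where the second inequality follows from the first by induction on $i$. More precisely, for $v\in V_{i+1}$ we have

$$b(v)\le S_n(a_i)/n\le\theta_i\qquad\text{if $E_i$ is complete,}\tag{3.3}$$

$$b(v)=\frac{a(\sigma(v))+a(\tau(v))}2-\frac{\big(h(\sigma(v))-h(\tau(v))\big)^2}4\qquad\text{otherwise.}\tag{3.4}$$

We need three lemmas. The first says that averaging two rearrangements of a vector lowers its top sums by an amount that is linear in their distance.

**Lemma 3.** *Let $x'$ be a rearrangement of $x\in\mathbb R_+^n$, and let $y=(x+x')/2$. If $\theta\ge0$ and at most $K$ entries of $x$ exceed $\theta$, then*

$$\sum_v\big|(x_v-\theta)^+-(x'_v-\theta)^+\big|\le4\sum_{j=1}^K\big(S_j(x)-S_j(y)\big).$$

**Proof.** For $r\ge0$, let $U_r=\{v:x_v>r\}$ and $U'_r=\{v:x'_v>r\}$. These sets have the same size $c(r)$. Put $d(r)=|U_r\setminus U'_r|$. The left-hand side of the claim equals $2\int_\theta^\infty d(r)\,dr$.

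Let $Y_j$ be a set of indices of $j$ largest entries of $y$. Then

$$S_j(x)-S_j(y)=\int_0^\infty\Big(\min\{j,c(r)\}-\frac{|Y_j\cap U_r|+|Y_j\cap U'_r|}2\Big)\,dr .$$

The integrand is always nonnegative. Where $c(r)=j$ it is at least $d(r)/2$, because

$$|Y_j\cap U_r|+|Y_j\cap U'_r|\le|Y_j|+|U_r\cap U'_r|=2j-d(r).$$

For each $r\ge\theta$, either $c(r)\in\{1,\dots,K\}$ or $d(r)=0$. Summing over $j=1,\dots,K$ therefore gives at least $\frac12\int_\theta^\infty d(r)\,dr$. □

The second lemma bounds the distances $D_i$ in terms of the score that has been added.

**Lemma 4.** *For $1\le t\le m$,*

$$\sum_{i<t}D_i\le8KA_t+\frac1K\sum_{i\in F,\;i<t}A_i .$$

**Proof.** Define

$$\Phi(x)=\sum_{j=1}^KS_j(x)+KS_n(x),\qquad\delta_i=\Phi(a_i)-\Phi(b_{i+1}).$$

By (3.2), every term of $\Phi$ makes a nonnegative contribution to $\delta_i$. Since $b_i\le a_i$, we have $\Phi(a_i)-\Phi(b_i)\le2K(A_i-A_{i-1})$. As $b_1=0$, it follows that

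$$\sum_{i<t}\delta_i=\sum_{i<t}\big(\Phi(a_i)-\Phi(b_i)\big)-\Phi(b_t)\le2KA_t .$$

It remains to show that $D_i\le4\delta_i$ for $i\notin F$, and that $D_i\le4\delta_i+A_i/K$ for $i\in F$.

If $E_i$ is complete, then $D_i=0$. Suppose that $E_i$ is incomplete and step $i$ is late. Then $\theta_i=A_i/K$, so by (3.2) at most $K$ entries of $a_i$ exceed $\theta_i$. Apply Lemma 3 to $x=a\circ\sigma$ and $x'=a\circ\tau$. Since $b_{i+1}\le y$ by (3.4), we get $D_i\le4\delta_i$.

Finally let $i\in F$, and put $\eta=S_n(a_i)-S_n(b_{i+1})$. Then $K\eta\le\delta_i$, and (3.4) gives $\|h\circ\sigma-h\circ\tau\|_2^2=4\eta$. By (3.2), $\|h\circ\sigma+h\circ\tau\|_2\le2\sqrt{A_i}$. The Cauchy–Schwarz inequality now yields

$$D_i\le\sum_{v\in V_{i+1}}\big|h(\sigma(v))^2-h(\tau(v))^2\big|\le4\sqrt{\eta A_i}\le4K\eta+\frac{A_i}K\le4\delta_i+\frac{A_i}K .\qquad\square$$

The third lemma uses the optimal solution and the choice of $\tau$ as a farthest matching.

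**Lemma 5.** *For $1\le t\le m$,*

$$\sum_{v\in V_1\cup\dots\cup V_t}w(v)a(v)\le A_t+\frac32\sum_{i<t}D_i+\sum_{i<t}W_{i+1}\theta_i .$$

**Proof.** Fix an optimal solution, and let $\pi(v)$ be the predecessor of $v$ in it. Set $\rho=0$ on $V_1$, and

$$\rho(v)=\big((b(v)-\theta_i)^+-z(\pi(v))\big)^+\qquad(v\in V_{i+1}).$$

We claim that

$$\sum_{v\in V_{i+1}}\rho(v)\le\tfrac32D_i .\tag{3.5}$$

If $E_i$ is complete, then $\rho=0$ on $V_{i+1}$ by (3.3). Otherwise, (3.4) and convexity give $(b(v)-\theta_i)^+\le\frac12\big(z(\sigma(v))+z(\tau(v))\big)$, and hence

$$\rho(v)\le|z(\sigma(v))-z(\pi(v))|+\tfrac12|z(\sigma(v))-z(\tau(v))| .$$

On $V_{i+1}$, the map $\pi$ is a perfect matching in $E_i$. By the choice of $\tau$, the first terms therefore sum to at most $D_i$. The second terms sum to $D_i/2$. This proves (3.5).

Now put $\theta_0=0$, and let $\varphi(v)=(a(v)-\theta_{i-1})^+$ for $v\in V_i$. Since the thresholds are nondecreasing, $z\le\varphi$. On $V_1$ we have $\varphi=a-b$. For $v\in V_{i+1}$,

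$$\varphi(v)\le a(v)-b(v)+(b(v)-\theta_i)^+\le a(v)-b(v)+\rho(v)+\varphi(\pi(v)).$$

Let $(v_1,\dots,v_m)$ be a duty of the optimal solution. Its load is at most $1$, so

$$\sum_{i\le t}w(v_i)\varphi(v_i)\le\max_{i\le t}\varphi(v_i)\le\sum_{i\le t}\big(a(v_i)-b(v_i)+\rho(v_i)\big).$$

Sum this over the $n$ optimal duties and apply (3.5). The lemma follows because $a(v)\le\varphi(v)+\theta_{i-1}$ for $v\in V_i$. □

**Proof of Theorem 2.** Let $\gamma_i=W_{i+1}/q_i+3/(2K)$ for $i\in F$, and $\gamma_i=W_{i+1}/q_i$ for all other steps. Lemmas 4 and 5 give

$$\sum_{v\in V_1\cup\dots\cup V_t}w(v)a(v)\le13KA_t+\sum_{i<t}\gamma_iA_i .\tag{3.6}$$

We have $\sum_iW_{i+1}/q_i\le k/K$. Indeed, if $k=n$, then every $q_i$ is at least $K$. If $k<n$, then every $q_i$ equals $n$, and the sum is at most $1$. Since $|F|<k$, we obtain $\sum_i\gamma_i\le5k/(2K)$.

Next we bound the score added at a node $v$. Let $\ell=a(v)^{1/(2p)}$ and $\ell_0=b(v)^{1/(2p)}$. These are the $L^p$-norms of $L(v)$ and $L(v)-w(v)$, so $0\le\ell-\ell_0\le w(v)$ by Minkowski's inequality. Put $B=52pK$. Using $B\ell^{2p-1}\le\ell^{2p}+B^{2p}$, we get

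$$a(v)-b(v)\le2p\,w(v)\,\ell^{2p-1}\le\frac{w(v)\big(a(v)+B^{2p}\big)}{26K}.$$

Summing over the first $t$ levels and applying (3.6) gives

$$26KA_t\le13KA_t+\sum_{i<t}\gamma_iA_i+nB^{2p}.$$

Hence $A_t\le nB^{2p}+\sum_{i<t}\frac{\gamma_i}{13K}A_i$ for every $t$. By induction, and since $K^2\ge k/p$,

$$A_m\le nB^{2p}\prod_{i<m}\Big(1+\frac{\gamma_i}{13K}\Big)\le nB^{2p}\exp\Big(\frac{5k}{26K^2}\Big)\le nB^{2p}e^{p/5}.$$

Let $C=\max_{v\in V_m}L(v)$ be the cost of FM. By Cauchy–Schwarz, (3.2) and $n\le2^p$,

$$\mathbb E[C^p]\le\sum_{v\in V_m}h(v)\le\sqrt{nA_m}\le\big(2e^{1/10}B\big)^p\le(120pK)^p .$$

Finally, $pK\le\sqrt{kp}+p$. Jensen's inequality gives the bound on $\mathbb E[C]$. By Markov's inequality applied to $C^p$, twice that bound is exceeded with probability at most $2^{-p}\le1/n$. □

Notice that FM chooses its matching in step $i$ without looking at the weights of $V_{i+1}$. The next section shows that, for arbitrary edge sets, looking at them can improve the ratio by at most a constant factor.

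## 4. A lower bound for randomized algorithms

We follow Yao's method [12]. We construct a distribution on instances with $\mathrm{OPT}=1$ on which every deterministic algorithm has large expected cost. By averaging, every randomized algorithm then has large expected cost on some fixed instance.

Let $k\ge2$. We first describe a *strip*. It has $k$ levels, and each level has $k$ nodes, in *positions* $1,\dots,k$. For $0\le g\le k$, *gate* $g$ is the set of positions $\{g,g+1\}\cap\{1,\dots,k\}$. Thus gates $0$ and $k$ contain one position each, and the other gates contain two. Gate $g$ is *active at time $i$* if $g+i$ is odd. At each time the active gates partition the positions. The edges and weights are as follows.

- A node of level $i$ is joined to a node of level $i+1$ exactly when their positions lie in a common gate that is active at time $i$.
- For odd $i<k$, the node in position $1$ of level $i+1$ has weight $1$. All other nodes have weight $0$.

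So a duty gains one unit of load each time it passes through gate $0$.

The instance consists of $\lfloor n/k\rfloor$ disjoint strips side by side, together with enough isolated paths of weight $0$ to give each level $n$ nodes. It has $k-1\le s$ edge sets, so it belongs to $\mathcal I(n,s)$.

The algorithm sees the names of the nodes, but not their positions. Start from any fixed naming. For each step $i$, each strip, and each two-position gate active at time $i$, toss an independent fair coin. On heads, exchange the names of the gate's two nodes in level $i+1$. We call these the *coins of step $i$*. This defines the distribution.

For a duty in a strip and $1\le i\le k$, let $X_i$ be the gate active at time $i$ that contains its position in level $i$. Its load is the number of times $i<k$ with $X_i=0$. By the *reflecting walk* we mean the Markov chain on $\{0,\dots,k\}$ that moves from $0$ to $1$, from $k$ to $k-1$, and from any other $g$ to $g-1$ or $g+1$ with equal probability.

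**Lemma 6.** *Every instance in the distribution has $\mathrm{OPT}=1$. Fix any deterministic online algorithm, and condition on the coins of the steps before $i$. Then in step $i$ each of its duties in a strip makes one move of the reflecting walk. Two duties in the same gate of the same strip move in opposite directions, and any other two move independently.*

**Proof.** Consider the solution that exchanges the positions of the two duties in every active two-position gate. In this solution, the sequence $X_i$ of a duty keeps its direction until it reaches $0$ or $k$. A return to gate $0$ would take $2k$ steps, so every load is at most $1$. Level $2$ has a node of weight $1$, and so $\mathrm{OPT}=1$.

Now consider the algorithm in step $i$. The two nodes of level $i+1$ in an active two-position gate have the same predecessors, and both have weight $0$. Hence the input shown so far does not depend on the coins of step $i$. Neither does the matching that the algorithm chooses, expressed in names. So the coin of each such gate assigns the gate's two duties to its two positions uniformly at random. A duty that leaves gate $g$ in position $g$ has $X_{i+1}=g-1$, and one that leaves in position $g+1$ has $X_{i+1}=g+1$. The moves out of gates $0$ and $k$ are forced. □

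The reflecting walk can be generated by independent uniform signs $\xi_1,\xi_2,\dots$, by setting $X_{i+1}=X_i+\xi_i$ unless $X_i\in\{0,k\}$. We use this representation twice.

**Lemma 7.** *Fix a deterministic online algorithm, a number $c$, and two distinct duties in the strips, identified by their first nodes. Let $H$ and $H'$ be the events that their respective loads are at least $c$. Then $\Pr[H\cap H']\le\Pr[H]\Pr[H']$.*

**Proof.** Run two reflecting walks with common signs, from starting points $g\le g'$ of equal parity. The walks stay ordered: when they differ, they differ by at least $2$, and once they meet they stay together. So the lower walk visits $0$ whenever the upper one does.

Let $Q_i$ and $Q'_i$ be the conditional probabilities of $H$ and $H'$, given the coins of the steps before $i$. Condition on those coins. By Lemma 6 and the coupling above, $Q_{i+1}$ is a nonincreasing function of the next gate $X_{i+1}$ of the first duty. Likewise, $Q'_{i+1}$ is a nonincreasing function of the next gate $X'_{i+1}$ of the second duty.

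These two gates are either independent or have a constant sum. In both cases, the conditional covariance of $Q_{i+1}$ and $Q'_{i+1}$ is at most $0$. Their conditional means are $Q_i$ and $Q'_i$, so $\mathbb E[Q_{i+1}Q'_{i+1}]\le\mathbb E[Q_iQ'_i]$. It remains to note that $Q_1Q'_1=\Pr[H]\Pr[H']$, while $Q_kQ'_k$ is the indicator of $H\cap H'$. □

A duty that starts near gate $0$ typically collects a load of order $\sqrt k$. The additional factor $\sqrt{\log n}$ comes from taking the maximum over many such duties.

**Theorem 8.** *Let $k\ge2$ and $n\ge704^2$, and put*

$$J=\min\big\{k-1,\ \lfloor\log_{11}(\sqrt n/64)\rfloor\big\}.$$

*Every randomized online algorithm has competitive ratio at least $\sqrt{Jk}/32$ on $\mathcal I(n,s)$. This holds already for instances with $k$ levels, weights in $\{0,1\}$, and at most two successors per node.*

**Proof.** Note that $J\ge1$. Fix a deterministic algorithm and run it on the random instance. Call a duty in a strip a *candidate* if $X_1\le\sqrt k/8$. All even gates are active at time $1$, so each strip contains at least $\sqrt k/16$ candidates. There are at least $n/(2k)$ strips. Hence there are at least $n/(32\sqrt k)\ge\sqrt n/32$ candidates.

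We show that each candidate has load at least $c=\sqrt{Jk}/16$ with probability at least $64/\sqrt n$. Represent its walk by signs $\xi_i$. Then $X_{i+1}\le X_i+\xi_i$ if $X_i>0$, and $X_{i+1}\le X_i+\xi_i+2$ if $X_i=0$. Since the walk is nonnegative, for every $t<k$ the load is at least

$$-\frac12\Big(X_1+\sum_{i\le t}\xi_i\Big).\tag{4.1}$$

Let $\beta=\lfloor(k-1)/J\rfloor$, so that $\beta\ge k/(4J)$. Split the first $J\beta$ signs into $J$ blocks of length $\beta$. The sum $Z$ of one block satisfies $\mathbb E[Z^2]=\beta$ and $\mathbb E[Z^4]\le3\beta^2$. The Paley–Zygmund inequality gives

$$\Pr[Z^2\ge\beta/4]\ge\Big(\frac34\Big)^2\frac{\mathbb E[Z^2]^2}{\mathbb E[Z^4]}\ge\frac3{16}.$$

By symmetry, $Z\le-\sqrt\beta/2$ with probability at least $3/32>1/11$. This happens in all $J$ blocks with probability at least $11^{-J}\ge64/\sqrt n$. In that case the first $J\beta$ signs sum to at most $-\sqrt{Jk}/4$, and (4.1) shows that the load is at least $c$.

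Let $N$ be the number of candidates with load at least $c$. We have shown that $\mathbb E[N]\ge2$, and Lemma 7 gives $\mathrm{Var}(N)\le\mathbb E[N]$. By Chebyshev's inequality, $\Pr[N=0]\le1/\mathbb E[N]\le\frac12$. The expected cost is therefore at least $c/2$, while $\mathrm{OPT}=1$. □

For arbitrary edge sets we have $k=n$, and the bound is $\Omega(\sqrt{n\log n})$. In this case it survives any fixed amount of lookahead. If the algorithm may inspect $r$ further levels, insert $r$ levels of weight $0$ after each step, joined by single perfect matchings that preserve names and positions. These levels reveal nothing about the coins, so the same proof applies.

## 5. The ratio for a given number of incomplete edge sets

The sorting rule is good when very few edge sets are incomplete, and FM is good otherwise. Running one after the other is optimal, up to a constant factor, for every $s$.

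**Theorem 9.** *For all $n\ge2$ and $0\le s\le\infty$, the best randomized competitive ratio on $\mathcal I(n,s)$ against an oblivious adversary is*

$$\Theta\big(\min\{k,\sqrt{k\log n}\}\big),\qquad k=\min\{n,s+1\},$$

*with absolute implied constants. The upper bound is attained by a polynomial-time algorithm that is told none of $m$, $s$ and $\mathrm{OPT}$.*

**Proof.** If $k=1$ or $n<704^2$, the stated expression is bounded by a constant, and the lower bound holds because every ratio is at least $1$. Otherwise it follows from Theorem 8, since $J=\Omega(\min\{k,\log n\})$.

For the upper bound, use the sorting rule until the $(p+1)$-st incomplete edge set arrives. From that step on, run FM, treating the current level as its first level. The optimum of each of the two parts of the instance is at most OPT.

If $s\le p$, then FM never starts, and the ratio is at most $k+1$ by Section 2. Since $k\le p+1$, this is $O(\min\{k,\sqrt{kp}\})$.

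If $s>p$, then $k\ge p$. By Section 2 and Theorem 2, the ratio is at most

$$p+2+120(\sqrt{kp}+p)=O(\sqrt{kp}),$$

and $\sqrt{kp}\le k$. □

An instance with $m$ levels has at most $m-1$ incomplete edge sets, and the instances of Theorem 8 have $k$ levels. So Theorem 9, with $k=\min\{n,m\}$, also gives the randomized ratio for $n$ duties and at most $m$ levels.

We have not tried to optimize the constants, and the guarantee of Theorem 2 improves on the trivial ratio $n$ only when $n$ is large. Determining the leading constant of the randomized ratio remains open.
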